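# Averaged Policy Iteration Finds the Optimal Gain from Noisy State Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study Linear Quadratic (LQ) control of an unknown plant whose state is measured with noise. Adib Yaghmaie, Gustafsson and Ljung showed that policy iteration on the average of all past evaluations is stable and monotone, provided that its estimation errors are small enough. With measurement noise their estimates are biased, and their target gain does not in general minimize the average cost. We modify the iteration so that no hypothesis on the errors is needed, and we prove convergence to the true minimizer. For a single-input plant of any order, this holds from every stabilizing gain whenever the measurement noise covariance is at most one quarter of the process noise covariance. Above the constant 1/4, suboptimal fixed points can occur. With several inputs no universal constant exists, and we give an explicit plant-dependent condition instead. Under this condition the limit is also optimal among all nonlinear, time-varying memoryless policies. The data center cooling benchmark satisfies it.**

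***Index Terms*— Linear Quadratic Control, Reinforcement Learning, Measurement Noise**

## I. Introduction

Reinforcement Learning (RL) designs controllers by interacting with a plant instead of modeling it. The LQ problem is the usual test case for its theory, because stability and optimality can be settled there by proof.

When the state is measured exactly, this theory is well developed. Policy iteration converges from every stabilizing gain [2], and the cost has a single stationary point [3]. Sample complexity bounds for approximate policy iteration are given in [4], robustness to model errors in [5], and matching local bounds on the error floor in [6]. Acting greedily on the average of all past quality functions was proposed for this problem in [7].

Adib Yaghmaie, Gustafsson and Ljung [1] carried the averaging rule over to noisy measurements. Their convergence result [1, Theorems 2–3 and Corollaries 1–2] states that, *if the estimation errors are small enough*, the gains are stabilizing and the value kernels satisfy $P^*\le P^{i+1}\le P^i\le P^1$. Three issues remain. Their estimates are biased [1, Lemmas 5 and 7], so more data does not secure the hypothesis. Neither the limit nor a rate is established. Finally, the target is the noise-free regulator gain $K^*$, which is generally not the best gain to apply to a noisy measurement.

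Other approaches do not close this gap. Instrumental variables remove the bias when a model is identified [8], [9], and an identified model can be used to build a dynamic controller [10]. Optimizing a static gain, however, is a nonconvex output feedback problem even with a known model [11], [12]. The general guarantees for descent methods concern stationary points, and suboptimal local minima can exist [13]. Policy improvement under partial observation is likewise a local method [14]. Moreover, nonlinear memoryless policies can outperform all linear ones [15]. We know of no earlier noise threshold, valid for plants of every order, under which the best gain is found from every stabilizing start.

We make three contributions.

1. We give two noise conditions under which policy improvement has exactly one fixed point, the optimal gain (Theorem 1). For one input the condition is $W_v\le W_w/4$, whatever the plant and the cost.
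2. We prove stability and convergence to this gain, with a rate, first with exact evaluations (Theorem 2) and then from a single trajectory (Theorem 3). The latter is our main result and makes no assumption on the estimation errors.
3. We show that the single-input condition is sharp and that the multi-input condition cannot be relaxed by more than a constant factor (Theorem 4).

Section II states the problem, and Section III studies the quality function. Section IV presents the algorithm, and Section V analyzes it. Section VI treats the benchmark of [1], and Section VII concludes. The proofs are in the Appendix. Table I lists the notation.

**TABLE I: Notation.**

| Symbol | Meaning |
|---|---|
| $k$, $i$ | Time step and iteration index |
| $W_w$, $W_v$ | Process and measurement noise covariances |
| $\mathcal S$ | Set of gains $K$ for which $A+BK$ is Schur stable |
| $K^*$, $K^\circ$ | Noise-free regulator gain; minimizer of the average cost |
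| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean, spectral and Frobenius norms |
| $X\le X'$ | $X'-X$ is positive semidefinite |

## II. Linear Quadratic Problem

### A. The dynamical system

Consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=x_k+v_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and a fixed $x_0$. The noises $w_k\sim\mathcal N(0,W_w)$ and $v_k\sim\mathcal N(0,W_v)$ are all independent, with $W_w>0$ and $W_v\ge0$. The running cost is

$$r_k=y_k^\top R_yy_k+u_k^\top R_uu_k,\qquad R_y\ge0,\quad R_u>0. \tag{2}$$

We assume that $(A,B)$ is stabilizable and $(A,R_y)$ is detectable. The matrices $A,B,W_w,W_v$ are unknown to the learner.

### B. The optimal control problem

A *policy* is a sequence of measurable maps $u_k=\pi_k(y_k)$. Its average cost is $\limsup_{T\to\infty}T^{-1}\sum_{k<T}\mathbf E[r_k]$. For $K\in\mathcal S$, put $L=A+BK$ and let $P$ and $\Sigma$ solve

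$$P=R_y+K^\top R_uK+L^\top PL, \tag{3}$$

$$\Sigma=L\Sigma L^\top+BKW_vK^\top B^\top+W_w. \tag{4}$$

We also write

$$Y=\Sigma+W_v,\quad N=R_u+B^\top PB,\quad H=B^\top PA,\quad D=NKY+H\Sigma .$$

A prime or superscript on these matrices indicates the gain to which they belong. The average cost of $u_k=Ky_k$ is

$$\lambda(K)=\operatorname{Tr}(PW_w)+\operatorname{Tr}\big((R_y+K^\top NK)W_v\big). \tag{5}$$

*Problem 1:* Given a gain $K^1\in\mathcal S$ and one trajectory of (1), minimize $\lambda$ over $\mathcal S$ while applying only stabilizing gains.

### C. Conditions on the noise

Let $\rho$ and $\underline\rho$ be the largest and smallest eigenvalues of $W_w^{-1}W_v$. Let $P^*$ be the stabilizing solution of the Riccati equation for $(A,B,R_y,R_u)$, and put $N^*=R_u+B^\top P^*B$ and $K^*=-(N^*)^{-1}B^\top P^*A$.

We call state coordinates *whitened* if $W_w=I$. In such coordinates, let $\Sigma_0$ solve $\Sigma_0=I+(A+BK^*)\Sigma_0(A+BK^*)^\top$, and define

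$$\begin{gathered}\nu=\frac{\rho}{\sqrt{(1+\rho)(1+\underline\rho)}},\qquad \beta=\|B(N^*)^{-1/2}\|\,\|(N^*)^{1/2}K^*\|_F,\\ \chi=\sqrt{\|\Sigma_0\|\big(\|\Sigma_0^{-1}\|+\|BK^*\|^2\big)}.\end{gathered} \tag{6}$$

We use either of the following conditions. Each comes with a constant $\theta$ that governs the rate.

- **(S)** $m=1$ and $\rho\le1/4$. Here $\theta=2\sqrt\rho$.
- **(M)** $m$ is arbitrary and $\nu\chi+4\rho\beta<1$. Here $\theta=4\rho\beta/(1-\nu\chi)$.

Neither condition involves the initial gain.

## III. Value and Quality Functions

### A. The quality function

Following [14], we condition on the output in steady state. Let $x_k\sim\mathcal N(0,\Sigma)$, impose $u_k=u$, and use the gain $K$ afterwards. The quality function is

$$Q_K(y,u)=\sum_{t\ge k}\mathbf E[r_t-\lambda(K)\mid y_k=y], \tag{7}$$

and the value function is $Q_K(y,Ky)$. The next lemma collects standard facts, cf. [12], [14].

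*Lemma 1:* The function $\lambda$ is smooth on $\mathcal S$, its sublevel sets are compact, and $\nabla\lambda=2D$. With $\delta=u-Ky$,

$$a_K(y,u):=Q_K(y,u)-Q_K(y,Ky)=\delta^\top N\delta+2\delta^\top DY^{-1}y. \tag{8}$$

We call $K$ *stationary* if $D=0$. By (8), these are exactly the fixed points of policy improvement.

*Remark 1:* The greedy gain for (8) is $-N^{-1}H\Sigma Y^{-1}$. The factor $\Sigma Y^{-1}$ is absent in [1], because [1, Lemma 9] treats $x_k$ and $v_k$ as uncorrelated given $y_k$, which they are not. In particular, $\nabla\lambda(K^*)=2N^*K^*W_v$. Hence $K^*$ does not solve Problem 1 unless $K^*W_v=0$.

### B. Comparing two policies

With exact measurements, the cost difference between two policies is the mean of $a_K$. With noise this fails, since changing the policy also changes what $y_k$ reveals about $x_k$. The following lemma bounds the discrepancy quadratically, for arbitrarily large and nonlinear changes. Put $\Omega=\Sigma Y^{-1}W_v=W_v-W_vY^{-1}W_v$, so that $0\le\Omega\le W_v$.

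*Lemma 2:* Use whitened coordinates. Let $K\in\mathcal S$, $c>0$ and $\Gamma=2c^{-1}H\Omega^2H^\top+2cB^\top B$. Take any policy with square-integrable inputs and put $\delta_k=u_k-Ky_k$. There is a constant $c_0$ such that, for all $T$,

$$\Big|\sum_{k=1}^T\mathbf E[r_k-\lambda(K)-a_K(y_k,u_k)]+\mathbf E[x_{T+1}^\top Px_{T+1}]\Big|\le\sum_{k=1}^T\mathbf E[\delta_k^\top\Gamma\delta_k]+c_0. \tag{9}$$

In particular, for $K'=K+\Delta\in\mathcal S$,

$$\Big|\lambda(K')-\lambda(K)-\operatorname{Tr}\big[(\Delta^\top N\Delta+2\Delta^\top DY^{-1})Y'\big]\Big|\le\operatorname{Tr}(\Delta^\top\Gamma\Delta Y'). \tag{10}$$

In (10), $\Gamma$ may be replaced by $4\|H\Omega\|\|B\|I$ or by $4\vartheta(K)N$, where $\vartheta(K)=\|N^{-1/2}H\Omega\|\,\|BN^{-1/2}\|$.

The proof uses a relative entropy balance. It is a discrete-time counterpart of an estimate for invariant measures of diffusions in [16].

## IV. Proposed Model-Free Algorithm

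### A. Policy improvement

We keep the averaging rule of [1], [7] and add a term of weight $\mu\ge0$ that anchors it at the initial gain:

$$K^{i+1}y=\arg\min_u\Big\{\mu|u-K^1y|^2+\sum_{j=1}^iQ_{K^j}(y,u)\Big\}. \tag{11}$$

Let $M_i=\mu I+\sum_{j\le i}N^j$. The terms preceding $Q_{K^i}$ have gradient $2M_{i-1}(u-K^iy)$. By (8), the rule is therefore

$$K^{i+1}=K^i-M_i^{-1}D^i(Y^i)^{-1}. \tag{12}$$

### B. Policy evaluation

Algorithm 1 replaces the one-step Bellman regression of [1] with a likelihood-ratio estimate [17] based on a single return. It uses one probing input per iteration and never resets the plant.

**Algorithm 1** Averaged policy iteration from returns

1. Choose $K^1\in\mathcal S$ and $\mu\ge1$. Put $t_i=\mu+i$ and $\tau_i=\lceil\log^2t_i\rceil$. Repeat Lines 2–5 for $i=1,2,\dots$
2. Apply $u=K^iy$ for $\tau_i$ steps, and call the next output $y^i$.
3. Draw $\eta^i\sim\mathcal N(0,I)$, apply $K^iy^i+\eta^i$, and then apply $u=K^iy$ for $\tau_i$ more steps. Let $S^i$ be the total cost of these $\tau_i+1$ steps.
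4. Form the estimates (13) and the averages (14).
5. Update the gain by (15) if $\bar N_i>0$. Otherwise keep it.

The quantities in Lines 4–5 are

$$\hat N^i=\tfrac12S^i(\eta^i\eta^{i\top}-I),\qquad \hat D^i=\tfrac12S^i\eta^iy^{i\top}, \tag{13}$$

$$\bar N_i=\frac1{t_i}\Big(\mu I+\sum_{j\le i}\hat N^j\Big),\qquad \bar Y_i=\frac1{t_i}\Big(\mu I+\sum_{j\le i}y^jy^{j\top}\Big), \tag{14}$$

$$K^{i+1}=K^i-t_i^{-1}\bar N_i^{-1}\hat D^i\bar Y_i^{-1}. \tag{15}$$

Thus (15) is the rule (11) with $(N^j,D^j,Y^j)$ replaced by $(\hat N^j,\hat D^j,\bar Y_j)$.

## V. Analysis of the Proposed Algorithm

### A. Fixed points

*Theorem 1:* Under (S) or (M), there is exactly one stationary gain $K^\circ\in\mathcal S$. It minimizes $\lambda$, and the Hessian of $\lambda$ at $K^\circ$ is positive definite. Under (M), no policy $u_k=\pi_k(y_k)$ has average cost below $\lambda(K^\circ)$.

### B. Stability and convergence

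*Theorem 2:* Let $K^1\in\mathcal S$ and $\mu\ge4\rho\|A\|\|B\|^2\lambda(K^1)$, with norms in whitened coordinates. The exact iteration (12) has the following properties.

1. For every $W_v$, all gains are stabilizing, $\lambda(K^{i+1})\le\lambda(K^i)$, and $\lambda(K^i)$ converges to the cost of a stationary gain.
2. Under (S) or (M), $K^i\to K^\circ$, and $\lambda(K^i)-\lambda(K^\circ)=O(i^{-s})$ for every $s<2(1-\theta)$.

*Remark 2:* For $W_v=0$, condition (M) holds with $\theta=0$, and $\mu=0$ is allowed. Then (12) is the recursion analyzed in the proof of [1, Theorem 3]. Its limit is therefore $P^*$, and $\|P^i-P^*\|=O(i^{-s})$ for every $s<2$. With noise, monotonicity must be stated for $\lambda$ rather than $P$: any move from $K^*$ to a better gain increases $P$.

Let $T_i$ be the number of time steps used in the first $i$ iterations of Algorithm 1.

*Theorem 3:* Let $K^1\in\mathcal S$ and $\epsilon\in(0,1)$. There is a $\mu_1$, depending on the problem data, $K^1$ and $\epsilon$, such that for each $\mu\ge\mu_1$ Algorithm 1 has the following properties with probability at least $1-\epsilon$.

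1. For every $W_v$, all gains $K^1,K^2,\dots$ are stabilizing, $\lambda(K^j)\le\lambda(K^i)+\epsilon$ for all $j\ge i$, and $\lambda(K^i)$ converges to the cost of a stationary gain.
2. Under (S) or (M), $K^i\to K^\circ$, and
$$\lambda(K^i)-\lambda(K^\circ)=O(T_i^{-s})\quad\text{for every }s<\min\{1,\,2(1-\theta)\}.$$

The constant in the last bound may depend on the sample path. The individual estimates (13) never become accurate; their errors cancel through averaging.

### C. Sharpness of the conditions

*Theorem 4:* In each of the following classes there is a third-order plant with a stationary gain that does not minimize $\lambda$.

1. $m=1$ and $\rho<\rho_0$, for any given $\rho_0>1/4$.
2. $m=2$, $\rho\le\rho_0$ and $\nu\chi+4\rho\beta<30$, for any given $\rho_0>0$.

Started at such a gain, the iteration (12) never moves. Hence, in Theorems 1 and 2, the constant $1/4$ cannot be increased, (S) has no analogue for two inputs, and the bound $1$ in (M) cannot be raised to $30$.

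## VI. The Benchmark

The data center example in [1] has $B=R_u=W_w=W_v=I_3$ and $R_y=0.001I_3$. Its matrix $A$ is symmetric, with eigenvalues $1.01$ and $1.01\pm0.01\sqrt2$. In an orthonormal eigenbasis, the Riccati equation splits into the scalar equations $p^2-(a^2-0.999)p-0.001=0$. Table II gives the solutions.

**TABLE II: Modes of the benchmark.**

| $A$ | $P^*$ | $-K^*$ | $\Sigma_0$ |
|---|---|---|---|
| 1.0241 | 0.0652 | 0.0627 | 13.23 |
| 1.0100 | 0.0439 | 0.0425 | 15.66 |
| 0.9959 | 0.0282 | 0.0273 | 16.15 |

Here $\rho=1$, $\nu=1/2$, $\chi<1.14$ and $\beta<0.082$. Thus $\nu\chi+4\rho\beta<0.9$, and (M) holds although the two noises are equally strong. By Theorems 1 and 3, for large $\mu$ Algorithm 1 converges with high probability to an optimal memoryless policy. By Remark 1, the limiting cost is strictly below $\lambda(K^*)$, the known-model baseline used in [1].

## VII. Conclusion and Future Work

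Averaged policy iteration does not need accurate evaluations, and below an explicit noise level it finds the optimal gain for noisy measurements. These guarantees concern the return-based evaluation of Algorithm 1, not the Bellman regressions of [1]. Optimality is among memoryless policies, so a controller with a Kalman filter can do better. We have not derived an explicit value of $\mu_1$, and we do not know whether (S) alone excludes better nonlinear policies.

## Appendix: The Proofs

### A. Proof of Lemma 1

Smoothness follows because (3)–(4) are nonsingular linear equations. Suppose that $\lambda$ is bounded along a sequence of gains. Then $P$ is bounded by (5), and so is $K$, since $K^\top R_uK\le P$. Any limit point satisfies (3) with $P\ge0$. If $Lx=zx$ with $|z|\ge1$, then (3) forces $R_yx=0$ and $Kx=0$. Thus $Ax=zx$, and detectability gives $x=0$. The limit lies in $\mathcal S$, which proves compactness.

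Given $x_{k+1}$, the terms with $t>k$ in (7) sum to $x_{k+1}^\top Px_{k+1}-\operatorname{Tr}(P\Sigma)$. Given $y_k=y$, the state $x_k$ is Gaussian with mean $\hat x=\Sigma Y^{-1}y$ and covariance $\Omega$. Therefore

$$Q_K(y,u)=y^\top R_yy+u^\top R_uu+(A\hat x+Bu)^\top P(A\hat x+Bu)+\text{const},$$

which gives (8).

For any $x,u$ and $e=u-Kx$, equation (3) gives

$$x^\top R_yx+u^\top R_uu+(Ax+Bu)^\top P(Ax+Bu)-x^\top Px=e^\top Ne+2e^\top(NK+H)x.$$

Substitute $e=\delta_k+Kv_k$ and take expectations. Using (5) and the independence of $v_k$ and $x_k$, we obtain, for any policy with square-integrable inputs,

$$\begin{aligned}&\mathbf E[r_k+x_{k+1}^\top Px_{k+1}-x_k^\top Px_k]-\lambda(K)\\&\qquad=\mathbf E[a_K(y_k,u_k)]+2\mathbf E[\delta_k^\top H(x_k-\Sigma Y^{-1}y_k)].\end{aligned} \tag{16}$$

In the steady state of $K'=K+\Delta$,

$$\mathbf E[(x-\Sigma Y^{-1}y)y^\top]=\Sigma'-\Sigma Y^{-1}Y'=\Omega\Sigma^{-1}(\Sigma'-\Sigma).$$

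Hence

$$\lambda(K')-\lambda(K)=\operatorname{Tr}\big[(\Delta^\top N\Delta+2\Delta^\top DY^{-1})Y'\big]+2\operatorname{Tr}\big[\Delta^\top H\Omega\Sigma^{-1}(\Sigma'-\Sigma)\big]. \tag{17}$$

The first-order term is $2\operatorname{Tr}(\Delta^\top D)$. ∎

### B. Proof of Lemma 2

For $k\ge1$, define $\zeta_k=\Sigma^{-1}x_k-\mathbf E[w_{k-1}\mid x_k]$. We express the last term of (16) through $\zeta_k$ and then bound $\zeta_k$.

Since $W_w=I$, the jointly Gaussian vectors $v_k-W_vw_{k-1}$ and $v_k+w_{k-1}$ are uncorrelated. The pair is independent of $Ax_{k-1}+Bu_{k-1}$. Thus $v_k-W_vw_{k-1}$ is independent of $y_k$, and hence of $\delta_k$. Also,

$$x_k-\Sigma Y^{-1}y_k=\Omega(\Sigma^{-1}x_k-w_{k-1})-\Sigma Y^{-1}(v_k-W_vw_{k-1}).$$

The vector $\delta_k$ is a function of $(x_k,v_k)$, and $v_k$ is independent of $(x_k,w_{k-1})$. So the last term of (16) equals $2\mathbf E[\delta_k^\top H\Omega\zeta_k]$.

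Let $h_k\ge0$ be the relative entropy of the law of $x_k$ with respect to $\mathcal N(0,\Sigma)$. It is finite by convexity, since $x_k$ is a mixture of Gaussians with covariance $I$ and square-integrable means. Put $\tilde w_k=w_k+B\delta_k$, so that

$$x_{k+1}=Lx_k+BKv_k+\tilde w_k.$$

Compare the law of $(x_k,v_k,\tilde w_k)$ with the reference law $\mathcal N(0,\Sigma)\otimes\mathcal N(0,W_v)\otimes\mathcal N(0,I)$. By the chain rule, the relative entropy is $h_k+\frac12\mathbf E|B\delta_k|^2$. It does not increase when we pass to the pair $(x_{k+1},\tilde w_k)$.

Under the reference law, $x_{k+1}\sim\mathcal N(0,\Sigma)$ by (4), and $\tilde w_k$ given $x_{k+1}$ has law $\mathcal N(\Sigma^{-1}x_{k+1},I-\Sigma^{-1})$. Relative entropy with respect to a Gaussian of covariance at most $I$ is at least half the squared distance between the means. This follows from the variational formula with a linear test function. A second use of the chain rule gives

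$$h_{k+1}+\tfrac12\mathbf E\big|\mathbf E[\tilde w_k\mid x_{k+1}]-\Sigma^{-1}x_{k+1}\big|^2\le h_k+\tfrac12\mathbf E|B\delta_k|^2.$$

The vector on the left is $\mathbf E[B\delta_k\mid x_{k+1}]-\zeta_{k+1}$. By Jensen's inequality and $|a+b|^2\le2|a|^2+2|b|^2$,

$$\mathbf E|\zeta_{k+1}|^2\le4\mathbf E|B\delta_k|^2+4(h_k-h_{k+1}). \tag{18}$$

Now sum (16), use

$$2|\delta^\top H\Omega\zeta|\le\tfrac2c|\Omega H^\top\delta|^2+\tfrac c2|\zeta|^2,$$

and telescope (18). This proves (9). Dividing by $T$ and letting $T\to\infty$ gives (10). The two replacements for $\Gamma$ follow by bounding $\|\Gamma\|$ or $\|N^{-1/2}\Gamma N^{-1/2}\|$ and taking the infimum over $c$. ∎

### C. Proof of Theorem 1

A minimizer exists by Lemma 1, and it is stationary. Let $K$ be any stationary gain.

*1) Condition (S).* Stationarity gives $H\Omega=-NKW_v$. If $KW_vK^\top=0$, then $KW_v=0$, and the quadratic term of (17) is $N\Delta Y\Delta^\top$, which is positive definite.

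Otherwise, scale the input so that $KW_vK^\top=1$, and choose state coordinates with $\Sigma=I$. Put $d=\Delta^\top$, $g=W_vK^\top\ne0$ and $\gamma=g^\top d$. Then $gg^\top\le W_v\le\rho W_w$, and so $|d|^2+\gamma^2\le d^\top Yd$. The quadratic term of (17) is

$$N\,(d^\top Yd-2g^\top Xd), \tag{19}$$

where $X$ is the derivative of $\Sigma$ in the direction $\Delta$. By (4),

$$X=LXL^\top+LdB^\top+Bd^\top L^\top+2\gamma BB^\top. \tag{20}$$

Define

$$U=\begin{bmatrix}L&B&W_w^{1/2}\end{bmatrix},\qquad \Xi=\begin{bmatrix}X&d&0\\ d^\top&2\gamma&0\\0&0&0\end{bmatrix},\qquad \Pi=I-U^\top U.$$

Equations (4) and (20) say that $UU^\top=I$ and $U\Xi U^\top=X$. Thus $\Pi$ is an orthogonal projection, and

$$\|X\|_F^2+2|d|^2+4\gamma^2=\|\Xi\|_F^2=\|X\|_F^2+2\|U\Xi\Pi\|_F^2+\|\Pi\Xi\Pi\|_F^2.$$

It follows that $\|U\Xi\Pi\|^2\le|d|^2+2\gamma^2$.

Since $gg^\top\le\rho W_w$, we can write $g=\sqrt\rho\,Ue$, where $|e|\le1$ and $e$ is supported on the last block. Then $\Xi e=0$, so $Xg=-\sqrt\rho\,U\Xi\Pi e$. Moreover, $|\Pi e|^2=|e|^2-|g|^2/\rho<1$. For $d\ne0$ we obtain

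$$|g^\top Xd|<\sqrt\rho\,|d|\sqrt{|d|^2+2\gamma^2}\le\sqrt\rho\,(|d|^2+\gamma^2)\le\sqrt\rho\,d^\top Yd.$$

So (19) exceeds $(1-\theta)Nd^\top Yd\ge0$. Every stationary gain is therefore a nondegenerate local minimum.

Uniqueness now follows by a standard argument. The set $\mathcal S$ is connected, being the image under $(Z,G)\mapsto ZG^{-1}$ of the convex set

$$\Big\{(Z,G):\begin{bmatrix}G&AG+BZ\\(AG+BZ)^\top&G\end{bmatrix}>0\Big\}.$$

Each trajectory of $\dot K=-\nabla\lambda(K)$ stays in a compact sublevel set and has a stationary limit point. That point is asymptotically stable, so the trajectory converges to it. The basins of attraction are open, disjoint and cover $\mathcal S$. Hence there is only one.

*2) Condition (M).* Use whitened coordinates. Put $K_+=-N^{-1}H$ and $\kappa=\|N^{1/2}K_+\|_F$. Stationarity gives $K-K_+=-K_+W_vY^{-1}$. Since $Y\ge I+W_v$,

$$\|W_vY^{-1}\|^2\le\|Y^{-1}\|\,\|W_vY^{-1}W_v\|\le\nu^2.$$

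Let $X=P-P^*\ge0$, $F=K_+-K^*$ and $L^*=A+BK^*$. Completing the square in (3) gives

$$X-L^{*\top}XL^*+F^\top NF=(K-K_+)^\top N(K-K_+).$$

Multiply by $\Sigma_0$ and take the trace:

$$\operatorname{Tr}X+\|N^{1/2}F\Sigma_0^{1/2}\|_F^2\le\nu^2\kappa^2\|\Sigma_0\|.$$

Using $N=N^*+B^\top XB$ and then the Cauchy–Schwarz inequality,

$$\begin{aligned}\kappa&\le\|(N^*)^{1/2}K^*\|_F+\|BK^*\|\sqrt{\operatorname{Tr}X}+\|\Sigma_0^{-1}\|^{1/2}\|N^{1/2}F\Sigma_0^{1/2}\|_F\\&\le\|(N^*)^{1/2}K^*\|_F+\nu\chi\kappa.\end{aligned}$$

As $\|\Omega\|\le\rho$ and $N\ge N^*$, this yields $4\vartheta(K)\le\theta<1$. By (10), every $K'=K+\Delta\in\mathcal S$ satisfies

$$\lambda(K')-\lambda(K)\ge(1-\theta)\operatorname{Tr}(\Delta^\top N\Delta Y').$$

So $K$ is the unique minimizer, and it is nondegenerate.

Now take any policy with finite average cost. Choose $G$ such that $A-GR_y$ is Schur stable, and write

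$$x_{k+1}=(A-GR_y)x_k+GR_yx_k+Bu_k+w_k.$$

This shows that $\sum_{k\le T}\mathbf E|x_k|^2=O(T)$. Hence $\mathbf E|x_{T+1}|^2$ is bounded along a subsequence. Since $4\vartheta(K)<1$, we can choose $c$ in Lemma 2 with $\Gamma\le N$. Since $D=0$, we have $a_K=\delta^\top N\delta$. Then (9) gives

$$\sum_{k=1}^T\mathbf E[r_k]\ge T\lambda(K)-c_0-\mathbf E[x_{T+1}^\top Px_{T+1}].$$

Dividing by $T$ along the subsequence proves optimality among all policies. ∎

We record a consequence for later use. In both cases, the quadratic term of $\lambda$ at $K^\circ$ is $\langle\Delta,\mathcal H\Delta\rangle$, where $\langle\Delta_1,\Delta_2\rangle=\operatorname{Tr}(\Delta_1^\top N^\circ\Delta_2Y^\circ)$. The operator $\mathcal H$ is self-adjoint and positive definite, with eigenvalues at least $1-\theta$. Moreover, $D=N^\circ(\mathcal H\Delta)Y^\circ+O(\|\Delta\|^2)$ and $\mathcal H^2\ge(1-\theta)\mathcal H$. Therefore

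$$\operatorname{Tr}(D^\top\bar N^{-1}D\bar Y^{-1})\ge(1-\theta-o(1))\big(\lambda(K)-\lambda(K^\circ)\big) \tag{21}$$

as $K\to K^\circ$ and the symmetric matrices $\bar N,\bar Y$ tend to $N^\circ,Y^\circ$.

### D. Proof of Theorem 2

Use whitened coordinates. Suppose that $K^i\in\mathcal S$ and $\lambda(K^i)\le\lambda(K^1)$. By (5), $\|P^i\|\le\lambda(K^1)$, so $4\|H^i\Omega^i\|\|B\|\le\mu$. We may therefore use $\mu I$ for $\Gamma$ in (10).

Let $\Delta=K^{i+1}-K^i$, so that $D^i(Y^i)^{-1}=-M_i\Delta$. We have $N^i+\mu I\le M_i$ and $Y'\ge I$. For every $t\in[0,1]$ with $K'=K^i+t\Delta\in\mathcal S$,

$$\lambda(K')-\lambda(K^i)\le(t^2-2t)\operatorname{Tr}(\Delta^\top M_i\Delta Y')\le-t\operatorname{Tr}(\Delta^\top M_i\Delta).$$

As long as the segment is in the open set $\mathcal S$, it thus stays in a compact subset of $\mathcal S$. It cannot leave $\mathcal S$, and stability and monotonicity follow by induction.

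On this compact set, $M_i/i$ and $Y^i$ are bounded above and below. Summing the decrements gives $\sum_i\|D^i\|^2/i<\infty$. Hence a subsequence of the gains tends to a stationary gain, which proves part 1.

Under (S) or (M), that gain is $K^\circ$. Thus $\Lambda_i:=\lambda(K^i)-\lambda(K^\circ)\to0$, and compactness gives $K^i\to K^\circ$. Consequently $M_i/i\to N^\circ$ and $\|D^i\|^2=O(\Lambda_i)$. Taylor's formula and (21) give

$$\Lambda_{i+1}\le\Big(1-\frac{2(1-\theta)-o(1)}{i}\Big)\Lambda_i,$$

which proves part 2. ∎

### E. Proof of Theorem 3

Let $\mathcal C=\{K\in\mathcal S:\lambda(K)\le\lambda(K^1)+1\}$, and let $\mathcal C'\subset\mathcal S$ be a compact neighborhood of it. Choose $0<c_-\le1\le c_+$ such that the spectra of $N$ and $Y$ lie in $[c_-,c_+]$ on $\mathcal C$. Constants $C,c>0$ below are independent of $i$ and $\mu$.

Let $x^i$ be the state at the start of iteration $i$, and let $\mathcal F_i$ be the history up to and including that state. Put $I_i=1$ if, for all $j\le i$, the gain $K^j$ is in $\mathcal C$ and the spectra of $\bar N_{j-1},\bar Y_{j-1}$ lie in $[c_-/2,2c_+]$. Put $I_i=0$ otherwise. Then $I_i$ is $\mathcal F_i$-measurable and $I_1=1$. Any expression multiplied by $I_i=0$ is read as zero.

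*1) Moments of the estimates.* Write $\hat Z^i=(\hat N^i,\hat D^i,y^iy^{i\top})$ and $Z^i=(N^i,D^i,Y^i)$. Suppose that $I_i=1$, and drop the iteration index where it is clear. Uniformly on $\mathcal C$, $\|L^k\|\le Ce^{-ck}$.

Let $\xi$ be the state at the probing time. Define $N_\tau,H_\tau$ like $N,H$, but with $P$ replaced by $\sum_{k<\tau}(L^k)^\top(R_y+K^\top R_uK)L^k$. Given $\xi,y,\eta$, the mean of $S$ is

$$\eta^\top N_\tau\eta+2\eta^\top(N_\tau Ky+H_\tau\xi)+\text{terms free of }\eta.$$

By the Gaussian moment formulas, the means of $\hat N$ and $\hat D$ given $\mathcal F_i$ are $N_\tau$ and $N_\tau K(\Sigma_\tau+W_v)+H_\tau\Sigma_\tau$, where

$$\Sigma_\tau=\mathbf E[\xi\xi^\top\mid\mathcal F_i]=\Sigma+L^\tau(x^ix^{i\top}-\Sigma)(L^\tau)^\top.$$

All signals in the iteration are conditionally Gaussian, with mean $O(|x^i|)$ and bounded covariance. Since $e^{-c\tau_i}\le C/t_i$,

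$$\big\|\mathbf E[\hat Z^i\mid\mathcal F_i]-Z^i\big\|\le\frac{C(1+|x^i|)^2}{t_i},\qquad \mathbf E[\|\hat Z^i\|^2\mid\mathcal F_i]\le C\tau_i^2(1+|x^i|)^6. \tag{22}$$

For large $\mu$ we have $\|L^{2\tau_i+1}\|\le1/2$. Minkowski's inequality then gives

$$(\mathbf E[I_{i+1}|x^{i+1}|^6])^{1/6}\le\tfrac12(\mathbf E[I_i|x^i|^6])^{1/6}+C,$$

so $\mathbf E[I_i|x^i|^6]\le C$.

*2) The good event.* Define

$$\begin{aligned}q_i&=I_i\operatorname{Tr}\big(D^{i\top}\bar N_{i-1}^{-1}D^i\bar Y_{i-1}^{-1}\big)\ge0,\\ \ell_i&=I_i\operatorname{Tr}\big(D^{i\top}\bar N_{i-1}^{-1}(\hat D^i-D^i)\bar Y_{i-1}^{-1}\big),\\ z_i&=I_i(1+\|\hat Z^i\|^2)/t_i^2,\end{aligned}$$

and consider the three series

$$\sum_i\frac{I_i(\hat Z^i-Z^i)}{t_i},\qquad\sum_i\frac{\ell_i}{t_i},\qquad\sum_iz_i. \tag{23}$$

Let $\omega_\mu=\sum_i\tau_i^2/t_i^2$, which tends to zero as $\mu\to\infty$. By (22), the third series has mean at most $C\omega_\mu$. Each of the first two is a martingale of total variance at most $C\omega_\mu$, plus a series whose absolute sum has mean at most $C\omega_\mu$. All three therefore converge almost surely.

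Fix a small $\epsilon_0>0$. By the inequalities of Doob and Markov, for large $\mu$ there is an event $\mathcal G$ of probability at least $1-\epsilon$ on which the series converge and all their partial sums have norm at most $\epsilon_0$.

*3) Stability and convergence.* Work on $\mathcal G$, and suppose that $I_i=1$. Summation by parts gives $t_i^{-1}\|\sum_{j\le i}(\hat Z^j-Z^j)\|\le2\epsilon_0$. For small $\epsilon_0$, the spectra of $\bar N_i,\bar Y_i$ thus lie in $[c_-/2,2c_+]$. Then $\|K^{i+1}-K^i\|\le C\sqrt{z_i}\le C\sqrt{\epsilon_0}$, so $K^{i+1}\in\mathcal C'$.

The first-order Taylor remainder of $\lambda$ is $O(\|K'-K\|^2)$ uniformly for $K,K'\in\mathcal C'$. The increments of $\bar N_i$ and $\bar Y_i$ are $O(\sqrt{z_i})$. Hence

$$\Big|\lambda(K^{i+1})-\lambda(K^i)+\frac2{t_i}(q_i+\ell_i)\Big|\le Cz_i. \tag{24}$$

Summing gives $\lambda(K^{i+1})\le\lambda(K^j)+C\epsilon_0$ for all $j\le i$. Choose $\epsilon_0$ with $C\epsilon_0\le\epsilon$. Then $I_{i+1}=1$, and by induction $I_i=1$ for all $i$.

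Since $\lambda\ge0$ and the series (23) converge, (24) shows that $\sum_iq_i/t_i<\infty$ and that $\lambda(K^i)$ converges. A subsequence of the gains therefore tends to a stationary gain. This proves part 1.

*4) The rate.* Assume (S) or (M). On $\mathcal G$ we have $K^i\to K^\circ$, as in Appendix D. Kronecker's lemma gives $\bar N_i\to N^\circ$ and $\bar Y_i\to Y^\circ$.

Fix $0<s<\min\{1,2(1-\theta)\}$, and put $\Lambda_i=I_i(\lambda(K^i)-\lambda(K^\circ))$. On the whole probability space,

$$\Lambda_{i+1}\le\Lambda_i-\frac2{t_i}(q_i+\ell_i)+Cz_i.$$

If $I_{i+1}=1$, the derivation of (24) applies without using $\mathcal G$. If $I_{i+1}=0$, the right side is nonnegative for large $C$. Indeed, $K^\circ$ is a unique nondegenerate minimizer, so $I_i\|D^i\|^2\le C\Lambda_i$, and hence $|q_i+\ell_i|/t_i\le C\sqrt{\Lambda_iz_i}$.

Put $U_i=t_i^s\Lambda_i$. Using (22) and $t_i^s\le t_{i+1}^s\le t_i^s(1+s/t_i)$, we get

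$$\mathbf E[U_{i+1}\mid\mathcal F_i]\le U_i+t_i^{s-1}\max\{s\Lambda_i-2q_i,0\}+CI_it_i^{s-2}\tau_i^2(1+|x^i|)^6.$$

The last terms have summable means. On $\mathcal G$, the middle term is eventually zero by (21).

We use the following case of the Robbins–Siegmund theorem [18]. If $U_i,b_i\ge0$ are adapted and $\mathbf E[U_{i+1}\mid\mathcal F_i]\le U_i+b_i$, then $U_i$ has a finite limit almost surely on $\{\sum_ib_i<\infty\}$. It gives $\Lambda_i=O(i^{-s})$ almost surely on $\mathcal G$, simultaneously for all rational $s$ in the stated range. Since $T_i=O(i\log^2i)$ and the range is open, part 2 follows. ∎

### F. Proof of Theorem 4

*1) One input.* We first build a second-order example whose cost has a cross term, and then remove that term.

Choose $\kappa\in(0,1/4]$ with $b:=\frac12+\frac38\kappa^2<\sqrt{\rho_0}$. Let $e_1=(1,0)^\top$ and

$$F=\begin{bmatrix}-1&\kappa\\-\kappa&-1\end{bmatrix},\qquad P_0=\begin{bmatrix}1-b&\kappa/2\\\kappa/2&\kappa^2\end{bmatrix}.$$

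For small $\varepsilon>0$, set

$$L=I+\varepsilon F,\quad B=\sqrt\varepsilon\,e_1,\quad g=bB,\quad K=g^\top/|g|^2,\quad A=L-BK,$$

$$W_v=gg^\top,\qquad W_w=I-LL^\top-BB^\top=\varepsilon\operatorname{diag}(1,2)+O(\varepsilon^2).$$

Then $K\in\mathcal S$, $\Sigma=I$ and $W_v<\rho_0W_w$. With $e=u-Kx$, define

$$\phi(x,u)=e^2-2e\,g^\top x+x^\top P_0x-(Lx+Be)^\top P_0(Lx+Be).$$

In the variables $(\sqrt\varepsilon x,e)$, the matrix of $\phi$ converges as $\varepsilon\to0$. The limit has last diagonal entry $1$, and the corresponding Schur complement is

$$-F^\top P_0-P_0F-(bI+P_0)e_1e_1^\top(bI+P_0)=\begin{bmatrix}\kappa^2/4&11\kappa^3/8\\11\kappa^3/8&3\kappa^2/4\end{bmatrix}>0.$$

So $\phi$ is positive definite for small $\varepsilon$. Under the gain $K+d^\top$, its steady-state mean is

$$\operatorname{Tr}(P_0W_w)+1+d^\top\Sigma'd+(g^\top d)^2-2g^\top(\Sigma'-I)d.$$

This function is stationary at $d=0$.

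In the direction $d=\sqrt\varepsilon e_1$, the solution of (20) tends to the solution $X_0$ of $FX_0+X_0F^\top+2e_1e_1^\top=0$. Its first entry is

$$2\int_0^\infty e^{-2t}\cos^2(\kappa t)\,dt=\frac{1+\kappa^2/2}{1+\kappa^2}.$$

The quadratic term in this direction is therefore

$$\varepsilon\Big(1-\frac{(1+3\kappa^2/4)(1+\kappa^2/2)}{1+\kappa^2}+o(1)\Big)<0.$$

Fix $\varepsilon$ small enough for all the statements above. Completing the square, write

$$\phi=x^\top R_0x+R_uu^2+(f^\top x+f_0u)^2,\qquad R_0>0,\quad R_u>0.$$

Append a noiselessly measured state $\xi_{k+1}=f^\top x_k+f_0u_k+\omega_k$, and take $R_y=\operatorname{diag}(R_0,1)$. Let $(w_k,\omega_k)$ be i.i.d. centered Gaussian with

$$\mathbf E[w_k\omega_k]=-\mathbf E[(Ax+Bu)(f^\top x+f_0u)],$$

where the right side is evaluated in the steady state of $K$. For a sufficiently large variance of $\omega_k$, the joint covariance is positive definite and the noise ratio remains below $\rho_0$.

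For gains $[K'\ \ 0]$, the average cost differs from the mean of $\phi$ by a constant. At $[K\ \ 0]$, the states $x$ and $\xi$ are uncorrelated, so $\Sigma$ and $Y$ are block diagonal. The last column of the enlarged $A$ is zero. Hence the last entry of $D=NKY+H\Sigma$ vanishes as well. The gain is stationary but is not a local minimum.

*2) Two inputs.* Let $\rho=\min\{\rho_0,1/20\}$ and

$$A=\begin{bmatrix}0&0&0\\10&0&0\\0&1&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\10&0\\0&1\end{bmatrix},\qquad K=\begin{bmatrix}k_1-1&0&0\\0&k_2&0\end{bmatrix}.$$

Take $W_w=I$, $W_v=\operatorname{diag}(0,\rho,0)$, $R_y=\operatorname{diag}(0,0,\rho^{-2})$ and $R_u=\operatorname{diag}(2,\varepsilon)$.

For these gains $L$ is nilpotent, the matrices $P,\Sigma,N$ are diagonal, and $D$ has the same zero pattern as $K$. A stationary point in $(k_1,k_2)$ is therefore a stationary gain. With $\sigma=1+100k_1^2$,

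$$\lambda=2(1-k_1)^2+\varepsilon k_2^2(\sigma+\rho)+\rho^{-2}\big[1+(1+k_2)^2\sigma+\rho k_2^2\big].$$

Minimize over $k_2$ and let $\varepsilon\to0$. Up to an additive constant, the result converges locally uniformly to

$$\psi(k_1)=2(1-k_1)^2-\frac1{1+\rho+100k_1^2}.$$

We have $\psi(0)<1.05$ and $\psi(\pm1/5)\ge1.08$. Also, $\psi\ge0.28$ on $[-1/5,1/5]$, while $\psi(1)<0$. For small $\varepsilon$, the minimum over this interval is thus attained in its interior and is not global. It gives the required stationary gain.

Finally, as $\varepsilon\to0$, the gain $K^*$ tends to the one with $(k_1,k_2)=(1,-1)$. Moreover, $N^*\to\operatorname{diag}(2,\rho^{-2})$ and $\Sigma_0\to\operatorname{diag}(1,101,1)$. Hence $\rho\beta\to\sqrt{50}$ and $\chi\to\sqrt{202}$. Since $\nu\le1/20$, we get $\nu\chi+4\rho\beta<30$ for small $\varepsilon$. ∎
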